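# Using Order Statistics to Make Exact Inferences about Optimal Base-Stock Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask what the stochastic approximation method of Kunnumkal and Topaloglu (2008) computes when it is replayed on a finite record of selling seasons. With one time period, the answer is a sample quantile. With several, we prove that the iterates approach the cutoffs of a stable allocation, which can be computed in nearly linear time. The proof allows arbitrary dependence between the periods. The allocation leads to multi-period order statistics with an exact, distribution-free sampling theory. Whenever they are finite, these statistics are exactly optimal base-stock levels for the unknown independent demand distributions, under random cost parameters with a known Dirichlet law. We deduce simultaneous confidence intervals for all optimal base-stock levels. Their worst-case coverage equals a multinomial probability at every sample size. For fixed cost parameters, the number of seasons that they need is of optimal order, including its logarithmic factor.

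## 1 INTRODUCTION

A standard way to solve a newsvendor problem from data is to use an order statistic of the observed demands. This approach has an exact sampling theory. If the demand has a continuous distribution function $F$, then the $n$-th smallest of $N$ observations equals $F^{-1}(U)$, where $U\sim\text{beta}(n,N+1-n)$. The data-driven decision is therefore optimal for the true distribution under a random critical ratio, and the law of this ratio does not depend on $F$. When inventory carries over, the optimal base-stock levels depend on all future demand distributions through nested minimizations, and there is no evident reason for anything similar to hold.

In this paper, we show that it does hold. Our starting point is the method of Kunnumkal and Topaloglu (2008), hereafter KT. They prove that it finds the optimal base-stock levels when the periods have independent demands and every iteration uses a fresh season. A firm that has only $N$ seasons on record would have to reuse them. The empirical law of these seasons is discrete and makes the periods dependent, so the analysis of KT does not apply. We ask what the method converges to.

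Two periods are enough to see the idea. Let the holding and backlogging costs be $h$ and $b$, let purchasing be free, and put $\rho=b/(h+b)$. The expected step directions of KT vanish when

$$\mathbb P\{d_2<r_2\}=\rho,\qquad \mathbb P\{d_1<r_1\}+\mathbb P\{d_1+d_2<r_1,\ d_2\ge r_2\}=\rho. \tag{1}$$

The events in (1) overlap. However, if we attach to each season a label $u\in\{1,2\}$ chosen by a fair coin, then

$$\{u=2,\ d_2<r_2\}\quad\text{and}\quad\{u=1,\ d_1<r_1\}\cup\{u=2,\ d_1+d_2<r_1,\ d_2\ge r_2\}$$

are disjoint cells, each with probability $\rho/2$. If we cut these cells successively at order statistics of the data, then their probabilities have a Dirichlet law. The resulting levels solve (1) with random right sides, which makes them optimal for random costs.

For a horizon of $\tau$ periods, we obtain the following results.

- The KT method converges to the cutoffs of a stable allocation for every law without ties (Proposition 4). On $N$ seasons, the cutoffs can be found in $O(N\tau\log N)$ operations.
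- Applying the allocation to one random period from each season gives base-stock levels with an exact Dirichlet representation (Proposition 7). This is our main result.
- The same levels give simultaneous confidence intervals with exactly known worst-case coverage (Proposition 8).
- Locating all optimal levels up to a factor $1\pm\epsilon$ in the critical ratios, with probability $1-\delta$, takes $\Theta(\tau\epsilon^{-2}\log(\tau/\delta))$ seasons. Both the replayed method and the order statistics attain this order (Propositions 9 and 10), and their costs are then near-optimal (Proposition 11).

These results have limits. The exact law uses only part of each season, which is wasteful when inventory turns over quickly. Our upper and lower bounds do not match in their dependence on $b/h$. The statements about cost require independent demands.

Section 2 discusses earlier work. Section 3 identifies the limit of the KT method, and Section 4 develops the exact sampling theory. Section 5 studies accuracy and cost. Section 6 covers lost sales and censoring, and Section 7 works through a small example.

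## 2 RELEVANT LITERATURE

The closest work is KT, whose step direction we use unchanged. Huh and Rusmevichientong (2014) give convergence rates for related biased gradient methods with fresh samples.

Levi, Roundy and Shmoys (2007) and Cheung and Simchi-Levi (2019) bound the number of samples needed for a relative cost error of $\epsilon$, the latter with capacities. As summarized by Xie, Ma and Xin (2024), their bounds have orders $\tau^5\epsilon^{-2}\log\tau$ and $\tau^6\epsilon^{-2}\log\tau$. For bounded demands and additive error, sharp horizon dependence is established by Xie et al. (2024), Qin, Simchi-Levi and Zhu (2026) and Han, Fan, Zhang and Zhou (2026). The last paper also biases the empirical distributions so that the computed levels lie on a known side of the optimal ones with high probability. These results give bounds rather than sampling distributions.

Ban (2020) and Zhang, Ye and Haskell (2020) develop asymptotic inference for multi-period policies. Besbes and Mouchtaki (2023) give an exact finite-sample analysis of the single-period problem. We are not aware of an exact distribution-free sampling law for the nonstationary problem with carryover.

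We borrow several ideas. The Dirichlet law for successively cut cells belongs to the theory of statistically equivalent blocks of Wilks (1941), Wald (1943) and Tukey (1947). Our contribution is to find cells whose probabilities are the cost parameters of the inventory problem. Optimality conditions in terms of nested events appear in revenue management; see Brumelle and McGill (1993) and van Ryzin and McGill (2000). First order conditions involving running maxima are studied by Bank and El Karoui (2004). The allocation is an instance of the stable matching of Gale and Shapley (1962), with distance preferences as in Hoffman, Holroyd and Peres (2006) and cutoffs as in Azevedo and Leshno (2016). Our convergence proof uses the noise condition of Kushner and Clark (1978). Our cost bound uses the marginal holding cost accounting of Levi, Pál, Roundy and Shmoys (2007).

## 3 MULTI-PERIOD NEWSVENDOR PROBLEM WITH DEPENDENT DEMANDS

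At period $t\in\{1,\dots,\tau\}$, we raise the inventory position from $x_t$ to $y_t\ge x_t$ and then face the demand $d_t\ge0$. We pay $h_t[y_t-d_t]^++b_t[d_t-y_t]^+$, where $h_t,b_t>0$, and move to $x_{t+1}=y_t-d_t$. We write

$$w_t=h_t+b_t,\qquad W=w_1+\dots+w_\tau,\qquad D_t^u=d_t+\dots+d_u.$$

The backlogging model of KT has purchasing cost $c$, holding cost $h$ and backlogging cost $b>c$. For $h>0$, it is the case $(h_t,b_t)=(h,b)$ for $t<\tau$ and $(h_\tau,b_\tau)=(h+c,b-c)$. The two total costs differ by $c(D_1^\tau-x_1)$, which does not depend on the policy. We write $\mathbf b=(b_1,\dots,b_\tau)$ and compare vectors componentwise.

A *season* is a vector $d=(d_1,\dots,d_\tau)$. Its law is *continuous* if every $D_t^u$ has a continuous distribution function. We say that the demands are *independent* if $d_1,\dots,d_\tau$ are independent with continuous distribution functions and finite means.

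Fix levels $r\in\mathbb R^\tau$. Unrolling equations (11) and (12) of KT gives their step direction as

$$s_t(r,d)=\sum_{u=t}^\tau\big[w_u\mathbf 1(d_u<y_u)-b_u\big],\qquad y_t=r_t,\quad y_{u+1}=\max\{y_u-d_u,r_{u+1}\}. \tag{2}$$

We put $s_{\tau+1}=0$ and note that $|s_t|\le W$. Their method is as follows.

**Algorithm 1**

**Step 1.** Take any $r^1\in\mathbb R^\tau$.

**Step 2.** For $k=1,2,\dots$, draw a season $d^k$ from the demand law, independently of the past, and put $r_t^{k+1}=r_t^k-\alpha^k s_t(r^k,d^k)$ for every $t$.

The step sizes are deterministic and nonnegative, with $\sum_k\alpha^k=\infty$ and $\sum_k[\alpha^k]^2<\infty$. *Replaying* the method on $N$ recorded seasons means using their empirical law in Step 2.

To describe the limit, we call a pair $(d,u)$ of a season and a period an *item*. Let $\mu$ be the product of the demand law and the measure that gives period $u$ the weight $w_u$. Its total mass is $W$. The *distance* of an item from period $t$ is

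$$Z_t(d,u)=\begin{cases}D_t^u&\text{if }t\le u\\ \infty&\text{if }t>u.\end{cases}$$

Under the levels $r$, period $t$ *claims* the items in

$$C_t(r)=\{Z_t<r_t,\ \ Z_j\ge r_j\text{ for all }j>t\}.$$

These sets are disjoint. We define

$$M_t(r,d)=\sum_{u=t}^\tau w_u\mathbf 1\big((d,u)\in C_t(r)\big),\qquad \beta_t(r)=\mathbb E\{M_t(r,d)\}=\mu(C_t(r)).$$

The next algorithm lets each period collect a prescribed mass of its nearest available items. Its inputs are a finite measure on items and positive quotas $q_1,\dots,q_\tau$. We write $\langle\cdot\rangle$ for integration against the input measure. The function $a_t$ records the fraction of each item that is still available at period $t$.

**Algorithm 2**

**Step 1.** Put $a_\tau=1$. Perform Steps 2 and 3 for $t=\tau,\dots,1$.

**Step 2.** Let $G_t(y)=\langle a_t\mathbf 1(Z_t\le y)\rangle$ for $y\in\mathbb R$. With $\inf\emptyset=\infty$, put
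$$l_t=\inf\{y:G_t(y)\ge q_t\},\qquad l_t'=\inf\{y:G_t(y)>q_t\}.$$

**Step 3.** Let $\chi_t=\mathbf 1(Z_t<l_t)+\theta_t\mathbf 1(Z_t=l_t)$. If $l_t<\infty$, choose $\theta_t\in[0,1]$ so that $\langle a_t\chi_t\rangle=q_t$. Otherwise, take $\theta_t=0$. Put $a_{t-1}=a_t(1-\chi_t)$.

This allocation is stable when periods and items both prefer shorter distances. Indeed, an item with $Z_t<l_t$ goes to period $t$ or to later periods, which are at least as close to it.

We write $Q(q)$ for the output $l$ when the input measure is $\mu$. This map plays the role of the quantile function. Items with $u=t$ are untouched before period $t$ is processed, so $l_t$ and $l_t'$ are finite for this input whenever $q_t<w_t$.

### 3.1 PRELIMINARIES

The first lemma connects the step direction to the claims.

**Lemma 1** *We have $s_t(r,d)-s_{t+1}(r,d)=M_t(r,d)-b_t$.*

**Proof** The recursion in (2) gives $y_u-d_u=\max_{t\le j\le u}\{r_j-D_j^u\}$. Hence $d_u<y_u$ exactly when $Z_j(d,u)<r_j$ for some $j\ge t$, that is, when one of the periods $t,\dots,\tau$ claims $(d,u)$. Therefore $s_t=\sum_{j\ge t}[M_j-b_j]$. □

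The second lemma allows us to locate the output of Algorithm 2 by evaluating the claims at a single vector.

**Lemma 2** *Run Algorithm 2 on a finite measure $\nu$, and let $r\in\mathbb R^\tau$.*

*(a) If $\nu(C_t(r))<q_t$ for all $t$, then $l\ge r$.*

*(b) If $\nu(C_t(r))\ge q_t$ for all $t$, then $l\le r$. If these inequalities are all strict, then $l'\le r$.*

**Proof** Both parts use backward induction. For (a), suppose that $l_j\ge r_j$ for $j>t$. Every item with $Z_j<r_j$ for some $j>t$ has then been removed completely. Thus $G_t(y)\le\nu(C_t(r))<q_t$ for $y<r_t$, and so $l_t\ge r_t$.

For (b), suppose that no period $j>t$ has removed mass from $\{Z_j\ge r_j\}$. Then $a_t=1$ almost everywhere on $C_t(r)$, and $G_t(r_t-)\ge\nu(C_t(r))\ge q_t$. Consequently, $l_t\le r_t$ and period $t$ fills its quota within $\{Z_t<r_t\}$. A strict inequality also gives $l_t'\le r_t$. □

For a vector $q$, let $\mathcal P(q)$ be the inventory problem with backlogging costs $q_t$ and holding costs $w_t-q_t$, where the latter may be negative. The original problem is $\mathcal P(\mathbf b)$. Under independent demands, the Bellman equations of $\mathcal P(q)$ are

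$$f_t(y)=\mathbb E\{w_t[y-d_t]^+-q_t(y-d_t)+v_{t+1}(y-d_t)\},\qquad v_t(x)=\inf_{y\ge x}f_t(y),$$

with $v_{\tau+1}=0$. We call $r$ *optimal for* $\mathcal P(q)$ if every $f_t$ is finite and minimized at $r_t$. The policy $y_t=\max\{x_t,r_t\}$ is then optimal from every initial position.

**Lemma 3** *Let the law be continuous, let $q$ have positive components and let $r\in\mathbb R^\tau$. Then $\beta(r)=q$ if and only if $l\le r\le l'$, where $l$ and $l'$ are computed from $\mu$. Under independent demands, these conditions hold if and only if $r$ is optimal for $\mathcal P(q)$.*

**Proof** Each $G_t$ is continuous, so $G_t(r_t)=q_t$ exactly when $l_t\le r_t\le l_t'$. Suppose that this holds for all periods $j>t$. No available mass lies between $l_j$ and $r_j$, so that

$$a_t=\mathbf 1(Z_j\ge r_j\text{ for all }j>t)\quad\mu\text{-almost everywhere}.$$

Thus $\beta_t(r)=G_t(r_t)$, and backward induction gives the first equivalence.

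Under independence, we add to the induction the claim that $f_t$ is finite with derivative $\dot f_t=G_t-q_t$. This is immediate for $t=\tau$. Given the claim, $f_t$ is convex and Lipschitz, and $r_t$ minimizes it exactly when $G_t(r_t)=q_t$. In that case,

$$\dot v_t(x)=[G_t(x)-q_t]^+=\langle a_{t-1}\mathbf 1(Z_t\le x)\rangle.$$

For items with $u\ge t$, we have $Z_{t-1}=d_{t-1}+Z_t$, and $d_{t-1}$ is independent of $(a_{t-1},Z_t)$. Items with $u=t-1$ are fully available. Hence

$$G_{t-1}(y)=w_{t-1}\mathbb P\{d_{t-1}\le y\}+\mathbb E\{\dot v_t(y-d_{t-1})\}=\dot f_{t-1}(y)+q_{t-1},$$

where we may differentiate under the expectation because $\dot v_t$ is bounded. This completes the induction. □

In particular, $\beta(Q(q))=q$ whenever the law is continuous and $Q(q)$ is finite. Lemma 2(b) then shows that $Q$ is increasing on $\{q:0<q_t<w_t\text{ for all }t\}$.

### 3.2 CONVERGENCE PROOF

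A law has *no ties* if, for every $t$ and every real $y$, the restriction of $\mu$ to $\{Z_t=y\}$ is zero or a point mass. A continuous law has no ties. With probability 1 (w.p.1), neither does the empirical law of independent seasons drawn from it. To see this, note that distances in different seasons are independent and continuous, while two finite distances in one season differ by a sum of demands that is positive w.p.1.

**Proposition 4** *Assume that the law has no ties, and let $l,l'$ be the output of Algorithm 2 for $\mu$ and $q=\mathbf b$. Then, w.p.1, the distance from the iterate $r_t^k$ of Algorithm 1 to $[l_t,l_t']$ tends to zero for every $t$.*

**Proof** A *window* is a block of consecutive iterations whose step sizes sum to at most 1. For a sequence $\{e^k\}$, let $\delta_k$ be the supremum of $|\sum_j\alpha^je^j|$ over the windows that begin at or after $k$. We call the sequence *negligible* if $\delta_k\to0$. Negligible sequences form a vector space that contains the sequences tending to zero. Splitting a range of iterations into maximal windows shows that, for large $k$ and all $m\ge k$,

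$$\Big|\sum_{j=k}^m\alpha^je^j\Big|\le\delta_k\Big(1+2\sum_{j=k}^m\alpha^j\Big). \tag{3}$$

The variables $\varepsilon_t^k=M_t(r^k,d^k)-\beta_t(r^k)$ are bounded martingale differences, so $\sum_k\alpha^k\varepsilon_t^k$ converges w.p.1. We fix a sample path on which these $\tau$ series converge. Each $\{\varepsilon_t^k\}$ is then negligible, and the rest of the argument is deterministic.

Write $s_t^k=s_t(r^k,d^k)$ and $A_t^k=\mathbf 1(Z_j\ge r_j^k\text{ for all }j>t)$. Consider the following statements for period $t$.

(A.1) The sequence $\{s_{t+1}^k\}$ is negligible.

(A.2) The sequence $\{\langle\varphi(A_t^k-a_t)\rangle\}$ is negligible for every bounded measurable $\varphi$.

For $t=\tau$, all of these sequences are zero. Lemma 5 shows that (A.1) and (A.2) imply the desired convergence at period $t$, and Lemma 6 passes them to period $t-1$. □

In the next two proofs, we drop the subscript $t$, so that $r^k$, $l$, $l'$ and $b$ are scalars. Lemma 1 and (A.1) give

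$$s^k=\langle A^k\mathbf 1(Z<r^k)\rangle-b+e^k, \tag{4}$$

where $\{e^k\}$ is negligible.

**Lemma 5** *If (A.1) and (A.2) hold for period $t$, then $l_t\le\liminf_k r_t^k\le\limsup_k r_t^k\le l_t'$.*

**Proof** Fix $y>l'$ and let $\eta=G(y)-b>0$. By (4) and (A.2), there is a negligible sequence $\{\tilde e^k\}$ such that $s^k\ge\eta+\tilde e^k$ whenever $r^k>y$. If $k$ is large and $r^k,\dots,r^m$ all exceed $y$, then (3) gives

$$r^{m+1}\le r^k-\frac\eta2\sum_{j=k}^m\alpha^j+o(1),$$

where the error tends to zero as $k\to\infty$, uniformly in $m$. Every excursion above $y$ therefore ends. An excursion that starts at iteration $k$ stays below $y+W\alpha^{k-1}+o(1)$, and so $\limsup_k r^k\le y$.

For $y<l$, we have $G(y)-b<0$. Whenever $r^k<y$, the direction $s^k$ is at most $G(y)-b$ plus a negligible term. The same argument gives $\liminf_k r^k\ge y$. □

**Lemma 6** *If (A.1) and (A.2) hold for period $t$, then they hold for period $t-1$.*

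**Proof** Let $\Delta^k=A^k\mathbf 1(Z<r^k)-a\chi$, so that $A_{t-1}^k-a_{t-1}=(A^k-a)-\Delta^k$. We need to show that $\{s^k\}$ and $\{\langle\varphi\Delta^k\rangle\}$ are negligible.

*Case 1. Assume that $l=l'$.* The iterates converge by Lemma 5, so $\{s^k\}$ is negligible. By (4), so is $\{\langle\Delta^k\rangle\}$. Since there are no ties, $\varphi$ is almost everywhere constant on $\{Z=l\}$. After subtracting a constant, we may assume that it vanishes there. Now

$$\langle\varphi\Delta^k\rangle=\langle\varphi\chi(A^k-a)\rangle+\langle\varphi A^k[\mathbf 1(Z<r^k)-\chi]\rangle.$$

The first term is negligible by (A.2). The second tends to zero by dominated convergence.

*Case 2. Assume that $l<l'$.* Then $G=b$ on $[l,l')$, and $a\chi=a\mathbf 1(Z\le l)$ almost everywhere. Put

$$g^k=\langle A^k[\mathbf 1(Z<r^k)-\mathbf 1(Z\le l)]\rangle,\qquad z^k=\langle A^k\mathbf 1(l<Z<l')\rangle\ge0.$$

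By (4) and (A.2), both $\{s^k-g^k\}$ and $\{z^k\}$ are negligible. Furthermore, $g^k\ge0$ when $r^k>l$, and $g^k\le z^k$ when $r^k\le l'$.

Within a late window, the iterate can thus rise by only $o(1)$ during a stretch spent above $l$. It is always at least $l-o(1)$, and each step has size $o(1)$. Considering its last visit to $(-\infty,l]$, if there is one, we see that its net rise over the window is at most $o(1)$. The symmetric argument at $l'$ bounds its net fall. Hence $\{s^k\}$ is negligible, and so is $\{g^k\}$.

It also follows that, in each late window, either $r^k>l$ throughout or $r^k\le l'$ throughout. In the first situation $|g^k|=g^k$, and in the second $|g^k|\le2z^k-g^k$. Therefore $\{|g^k|\}$ is negligible. For each $k$, the integrand in $g^k$ has one sign, so that

$$\big|\langle\varphi\Delta^k\rangle-\langle\varphi\mathbf 1(Z\le l)(A^k-a)\rangle\big|\le\|\varphi\|_\infty|g^k|.$$

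Applying (A.2) completes the proof. □

On $N\ge2$ recorded seasons, we can compute the limit without iterating. Within a season, the available items with $u\ge t$ are ordered by $u$, so we keep them in a stack. At period $t$, we push the $N$ new items, build a heap on the tops of the stacks, and remove the nearest items until the quota is met. Each distance is a difference of two cumulative demands. Every item is exhausted at most once, and each period splits at most one item. The total work is $O(N\tau\log N)$.

## 4 MULTI-PERIOD ORDER STATISTICS

From now on, $d^1,\dots,d^N$ are recorded seasons, drawn independently from a continuous law. The objects $\mu$, $\beta$ and $Q$ refer to this unknown law. The following algorithm takes positive integer ranks $n=(n_1,\dots,n_\tau)$.

**Algorithm 3**

**Step 1.** Give each season $i$ an independent label $u^i$, with $\mathbb P\{u^i=u\}=w_u/W$.

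**Step 2.** For $t=\tau,\dots,1$, compute $d_t^i+\dots+d_{u^i}^i$ for each remaining season with $u^i\ge t$. Let $\hat r_t(n)$ be the $n_t$-th smallest of these sums, and discard the seasons with the $n_t$ smallest sums. If there are fewer than $n_t$ such seasons, then discard them all and put $\hat r_t(n)=\infty$.

This is Algorithm 2 with mass $W/N$ on each item $(d^i,u^i)$ and quotas $Wn_t/N$. For $\tau=1$, it returns an ordinary order statistic. The next result extends the representation $F^{-1}(U)$ to any horizon.

**Proposition 7** *Assume that $n_0=N+1-\sum_{t=1}^\tau n_t\ge1$. There is a random vector $B$ with*

$$\Big(\frac{B_1}{W},\dots,\frac{B_\tau}{W},\ 1-\sum_{t=1}^\tau\frac{B_t}{W}\Big)\sim\mathrm{Dirichlet}(n_1,\dots,n_\tau,n_0)$$

*for which the following statements hold w.p.1.*

*(a) The vector $\hat r(n)$ is finite if and only if $\sum_{j\ge t}(w_j-B_j)>0$ for all $t$.*

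*(b) When it is finite, $\beta(\hat r(n))=B$ and $\hat r(n)=Q(B)$.*

*(c) When it is finite and the demands are independent, $\hat r(n)$ is optimal for $\mathcal P(B)$ under the true demand distributions.*

**Proof** Attach to each labeled season an independent uniform variable $V$ on $[0,1]$, and let $\pi$ be the law of $(d,u,V)$. Define the score $Y_t=Z_t/(1+Z_t)$ if $t\le u$, and $Y_t=1+V$ otherwise. Each score has a continuous distribution function under $\pi$.

For $t=\tau,\dots,1$, let $\eta_t$ be the $n_t$-th smallest value of $Y_t$ among the remaining sample points, and discard the $n_t$ points with the smallest values. Put

$$R_t=\{Y_j>\eta_j\text{ for all }j>t\},\qquad B_t=W\,\pi(R_t\cap\{Y_t\le\eta_t\}).$$

We now follow the argument of Tukey (1947). Condition on the identities and values of the points discarded at each period $j>t$. The only restriction that this places on the other points is that they lie in $R_t$. These $N_t=N-\sum_{j>t}n_j$ points are therefore conditionally independent with law $\pi(\cdot\,|\,R_t)$. The probability integral transform gives

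$$\frac{B_t}{W\pi(R_t)}\sim\text{beta}(n_t,\ N_t+1-n_t)=\text{beta}(n_t,\ n_0+\dots+n_{t-1}),$$

independently of the earlier steps. Since $W\pi(R_t)=W-\sum_{j>t}B_j$, this is the stick-breaking construction of the stated Dirichlet law.

Suppose that $\eta_j<1$ for all $j>t$. The selection by scores has then agreed with Algorithm 3 so far, and $\eta_j=\hat r_j/(1+\hat r_j)$. All regions cut so far lie in $\{u\ge t\}$, so that

$$W\pi(R_t\cap\{Y_t<1\})=\sum_{j\ge t}w_j-\sum_{j>t}B_j. \tag{5}$$

The level $\hat r_t$ is finite exactly when $\eta_t<1$. In that case $B_t$ is at most the right side of (5), and otherwise it is at least that large. Equality has probability zero because $\sum_{j\ge t}B_j$ has a density. This proves (a).

When $\hat r$ is finite, the region cut at period $t$ equals $C_t(\hat r)$ up to a null set. Since $(d,u)$ has law $\mu/W$, we obtain $\beta(\hat r)=B$. Lemma 3 now gives (c), and it shows that $l\le\hat r\le l'$ for the measure $\mu$ and quotas $B$. Finally, $G_t$ is determined by $B_{t+1},\dots,B_\tau$ and is flat at only countably many heights, whereas $B_t$ has a conditional density. Thus $l_t=l_t'$ w.p.1, which proves (b). □

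The condition in (a) says that a unit held from any period to the end of the horizon has positive total holding cost in $\mathcal P(B)$. Its probability does not depend on the demand law. If the ranks are $n_t=(N+1)b_t/W$, then

$$\mathbb E\{B_t\}=b_t,\qquad \operatorname{Var}(B_t)=\frac{b_t(W-b_t)}{N+2}.$$

There is also an exact statement about service, which does not need independence. Apply the finite levels $\hat r(n)$ to a new season with $x_1=0$. By (2) and Lemma 1, conditional on the data, the weighted fraction of periods without a stockout has expectation $\sum_tB_t/W$. This variable has the law $\text{beta}(N+1-n_0,n_0)$. In the backlogging model of KT, all the weights are equal.

We turn to confidence intervals. Let $r^*$ satisfy $\beta(r^*)=\mathbf b$. Under independent demands, this means that $r^*$ is a vector of optimal base-stock levels.

**Proposition 8** *Run Algorithm 3 with rank vectors $n^-$ and $n^+$, using the same labels. Let $K_1,\dots,K_\tau$ be the first $\tau$ counts of a multinomial vector with $N$ trials and probabilities $b_1/W,\dots,b_\tau/W,\ 1-\sum_tb_t/W$. Then*

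$$\mathbb P\{\hat r(n^-)\le r^*\le\hat r(n^+)\}\ \ge\ \mathbb P\{n_t^-\le K_t<n_t^+\text{ for all }t\}.$$

*Equality holds when the demands are independent and uniform on $[1,2]$.*

**Proof** Take $K_t$ to be the number of labeled seasons in $C_t(r^*)$. These cells are disjoint with probabilities $b_t/W$, so the counts have the stated law. By Lemma 2, having $K_t\ge n_t^-$ for all $t$ implies $\hat r(n^-)\le r^*$, and having $K_t<n_t^+$ for all $t$ implies $\hat r(n^+)\ge r^*$.

In the uniform example, $r_t^*=1+b_t/w_t<2$. Only items with $u=t$ can have $Z_t\le r_t^*$, and no later period discards them. Thus, w.p.1, $\hat r_t(n)<r_t^*$ if $K_t\ge n_t$, and $\hat r_t(n)>r_t^*$ otherwise. □

The same counts give an exact test of whether a proposed vector of base-stock levels is optimal. For $\tau=1$, it is the sign test for a quantile.

## 5 ACCURACY AND COST

We have applied Algorithm 2 to two estimates of $\mu$. The *full* estimate puts mass $w_u/N$ on every item $(d^i,u)$ and gives the limit of the replayed method. The *labeled* estimate puts mass $W/N$ on every item $(d^i,u^i)$ and gives Algorithm 3. One bound covers both.

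**Proposition 9** *Let $0<\epsilon<1$ and $0<(1+\epsilon)q_t<w_t$ for all $t$. For either estimate, the output of Algorithm 2 satisfies*

$$\mathbb P\{Q((1-\epsilon)q)\le l\le l'\le Q((1+\epsilon)q)\}\ \ge\ 1-2\sum_{t=1}^\tau\exp\Big(-\frac{N\epsilon^2q_t}{4W}\Big).$$

**Proof** Let $\hat\mu$ be the estimate, and put $r^\pm=Q((1\pm\epsilon)q)$ and $\lambda_t=Nq_t/W$. The variable $S_t^\pm=N\hat\mu(C_t(r^\pm))/W$ is a sum of independent variables in $[0,1]$. By Lemma 3, its mean is $(1\pm\epsilon)\lambda_t$. For such a sum $S$ with mean $m$, the Chernoff bounds state that

$$\mathbb P\{S\ge m+x\}\le e^{-x^2/(2m+x)},\qquad \mathbb P\{S\le m-x\}\le e^{-x^2/(2m)}.$$

Each of the events $\{S_t^-\ge\lambda_t\}$ and $\{S_t^+\le\lambda_t\}$ therefore has probability at most $e^{-\epsilon^2\lambda_t/4}$. When none of them occurs, Lemma 2 gives the result. □

Let $\kappa=\max_tb_t/h_t$ and $0<\epsilon<\min\{1,1/\kappa\}$. We call a vector *$\epsilon$-accurate* if it lies between $Q((1-\epsilon)\mathbf b)$ and $Q((1+\epsilon)\mathbf b)$. By Proposition 9, all limit points of the replayed method are $\epsilon$-accurate with probability at least $1-\delta$ once

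$$N\ge\frac{4W}{\epsilon^2\min_tb_t}\log\frac{2\tau}{\delta}. \tag{6}$$

For fixed $c$, $h$ and $b$, the right side is of order $\tau\epsilon^{-2}\log(\tau/\delta)$.

A constant multiple of (6) suffices for the confidence intervals. Take $n_t^\pm$ to be the integers nearest to $(1\pm\epsilon/3)Nb_t/W$. The corresponding quotas differ from $b_t$ by between $\epsilon b_t/4$ and $\epsilon b_t/2$, so the Chernoff bounds give coverage at least $1-\delta$. Proposition 9 with $\epsilon/4$ and the monotonicity of $Q$ show that the whole box is $\epsilon$-accurate with probability at least $1-\delta$.

The full estimate does better when inventory turns over quickly. If all demands lie in $[\underline d,\bar d]$ with $\underline d>0$, then $r_t^\pm\le\bar d$, and so $M_t(r^\pm,d)\le(\bar d/\underline d)\max_uw_u$. This bound replaces $W$ in the proof and in (6), which leaves only a logarithmic dependence on $\tau$. In general, no method can improve on the order of (6), as we prove in the appendix.

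**Proposition 10** *Let $h_t=h$ and $b_t=b$ for all $t$. Let $0<\epsilon\le\frac14\min\{1,h/b\}$ and $0<\delta\le\frac12$. Suppose that a possibly randomized estimator based on $N$ seasons is $\epsilon$-accurate with probability at least $1-\delta$ for all independent demands. Then*

$$N\ge\frac1{512}\Big(\frac h{h+b}\Big)^4\frac{\tau}{\epsilon^2}\log\frac{\tau}{16\delta}.$$

Accuracy also controls cost. Let $J(r)$ be the total expected cost of the base-stock policy $r$ in $\mathcal P(\mathbf b)$, starting from any fixed $x_1$.

**Proposition 11** *If the demands are independent and $r$ is $\epsilon$-accurate, then*

$$J(r)\le\frac{(1+\epsilon)(1+\epsilon\kappa)}{(1-\epsilon)(1-\epsilon\kappa)}\,J(r^*).$$

**Proof** We use the superscripts $\pm$ for the problems $\mathcal P((1\pm\epsilon)\mathbf b)$, whose optimal levels are $r^\pm=Q((1\pm\epsilon)\mathbf b)$. Put

$$\gamma=\frac{1+\epsilon}{1-\epsilon},\qquad H_t(y)=\Big(1-\frac1\gamma\Big)\sum_{u\ge t}w_u\mathbb P\{D_t^u\le y\}.$$

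The proof of Lemma 3 gives

$$\dot f_t^\pm(y)=w_t\mathbb P\{d_t\le y\}-(1\pm\epsilon)b_t+\mathbb E\big\{\max\{\dot f_{t+1}^\pm(y-d_t),0\}\big\},$$

with $\dot f^\pm_{\tau+1}=0$. The constant terms cancel in $\dot f_t^--\dot f_t^+/\gamma$. Since $H_t\ge0$, backward induction yields $\dot f_t^-\le\dot f_t^+/\gamma+H_t$. In particular, $\dot f_t^-\le H_t$ on $(-\infty,r_t^+]$.

Let $x_t$ and $y_t$ be the positions under the policy $r$. We have $y_t\ge\max\{x_t,r_t^-\}$, and $y_t\le r_t^+$ whenever $y_t>x_t$. Telescoping the Bellman equations, we obtain

$$\begin{aligned}
J^-(r)-v_1^-(x_1)&=\sum_t\mathbb E\int_{\max\{x_t,r_t^-\}}^{y_t}\dot f_t^-(y)\,dy\ \le\ \sum_t\mathbb E\int_{x_t}^{y_t}H_t(y)\,dy\\
&=\Big(1-\frac1\gamma\Big)\sum_uw_u\sum_{t\le u}\mathbb E\big\{[y_t-D_t^u]^+-[x_t-D_t^u]^+\big\}\\
&\le\Big(1-\frac1\gamma\Big)\sum_uw_u\mathbb E\{[y_u-d_u]^+\}=J^-(r)-\frac{J^+(r)}{\gamma}.
\end{aligned}$$

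The second line uses independence. The third uses $x_t-D_t^u=y_{t-1}-D_{t-1}^u$ to telescope the inner sum. Consequently,

$$(1-\epsilon\kappa)J(r)\le J^+(r)\le\gamma v_1^-(x_1)\le\gamma J^-(r^*)\le\gamma(1+\epsilon\kappa)J(r^*).\qquad\square$$

For fixed cost parameters, the limit of the replayed method thus has relative cost error $O(\epsilon)$ with $O(\tau\epsilon^{-2}\log(\tau/\delta))$ seasons. This requires no bound on the demands.

## 6 LOST SALES AND CENSORED DEMANDS

With lost sales, we have $x_{t+1}=[y_t-d_t]^+$ and $x_1\ge0$. Substituting this transition into the purchasing cost $c\sum_t(y_t-x_t)$ puts the lost sales model of KT in our form, up to the same policy-independent term as before. The parameters are $b_t=b-c$ for all $t$, $h_t=h$ for $t<\tau$, and $h_\tau=h+c$.

Every sequence of positions $y_t$ that is feasible with lost sales is feasible with backlogging. Nonnegative base-stock levels produce the same positions $y_t$ in both models, and the outputs of Algorithm 2 are nonnegative. Propositions 7, 8, 9 and 11 therefore apply to lost sales. KT use a different step direction for this model, and Proposition 4 concerns only the direction (2).

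Suppose now that we have recorded the positions $y_t^i$ and the sales $\min\{y_t^i,d_t^i\}$, but not the demands.

**Proposition 12** *Apply Algorithm 2 to the full or labeled estimate, once with sales and once with demands, using the same labels. If either run satisfies $l_t<\min_iy_t^i$ for all $t$, then the two runs return the same vector $l$.*

**Proof** Fix a season, and let $S_t^u$ be its sales over periods $t,\dots,u$. If no demand is lost in these periods, then $S_t^u=D_t^u$. If demand is lost at some period $j$ among them, then the sales at $j$ equal $y_j\ge y_t-S_t^{j-1}$, and so $D_t^u\ge S_t^u\ge y_t$. In both cases,

$$\min\{S_t^u,y_t\}=\min\{D_t^u,y_t\}.$$

If the two runs have the same available masses at period $t$, then their functions $G_t$ agree below $\min_iy_t^i$. They therefore choose the same cutoff and remove the same masses. Backward induction completes the proof. □

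The sales record thus suffices to check whether this condition holds and, when it does, to recover the levels that the uncensored data would give.

## 7 NUMERICAL ILLUSTRATION

Take $\tau=2$, $h=3$, $b=2$ and $c=0$, with the recorded seasons $(1,4)$, $(6,1)$ and $(9,2)$. In the full estimate, each item has mass $5/3$, so each period collects 1.2 items.

At period 2, the distances are 1, 2 and 4. The cutoff is 2, and the item at distance 4 remains available. At period 1, that item is at distance $1+4=5$. The nearest available items are at distances 1 and 5, so the cutoff is 5. By Proposition 4, the replayed method converges to $(5,2)$ w.p.1.

This limit differs from both familiar estimators. Solving the Bellman equations with the empirical marginal distributions gives $(3,2)$. The limit also does not minimize the cost over the three recorded seasons, since this cost totals 25 at $(5,2)$ and 24 at $(5,1)$.

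## 8 CONCLUSIONS

The difference between consecutive step directions of KT measures the mass that a period claims in an allocation. This identity determines the limit of their method under dependent demands, and in particular on a finite record. Under independent demands, the claimed masses are the backlogging costs for which the current levels are optimal. Sampling one item per season turns these masses into probabilities of statistically equivalent blocks, which gives the exact law and the confidence intervals.

The exact law relies on the fact that a claimed item leaves the system. We do not know whether a distribution-free law exists under ordering capacities or fixed ordering costs, where this structure is lost.

## REFERENCES

- Azevedo, E. M. and Leshno, J. D. (2016), 'A supply and demand framework for two-sided matching markets', *Journal of Political Economy* **124**(5), 1235–1268.
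- Ban, G.-Y. (2020), 'Confidence intervals for data-driven inventory policies with demand censoring', *Operations Research* **68**(2), 309–326.
- Bank, P. and El Karoui, N. (2004), 'A stochastic representation theorem with applications to optimization and obstacle problems', *Annals of Probability* **32**(1B), 1030–1067.
- Besbes, O. and Mouchtaki, O. (2023), 'How big should your data really be? Data-driven newsvendor: Learning one sample at a time', *Management Science* **69**(10), 5848–5865.
- Brumelle, S. L. and McGill, J. I. (1993), 'Airline seat allocation with multiple nested fare classes', *Operations Research* **41**(1), 127–137.
- Cheung, W. C. and Simchi-Levi, D. (2019), 'Sampling-based approximation schemes for capacitated stochastic inventory control models', *Mathematics of Operations Research* **44**(2), 668–692.
- Gale, D. and Shapley, L. S. (1962), 'College admissions and the stability of marriage', *American Mathematical Monthly* **69**(1), 9–15.
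- Han, Y., Fan, X., Zhang, J. and Zhou, Z. (2026), 'Towards optimal inventory control under censored demand: A biased sample-average approximation approach', arXiv:2609.39397.
- Hoffman, C., Holroyd, A. E. and Peres, Y. (2006), 'A stable marriage of Poisson and Lebesgue', *Annals of Probability* **34**(4), 1241–1272.
- Huh, W. T. and Rusmevichientong, P. (2014), 'Online sequential optimization with biased gradients: Theory and applications to censored demand', *INFORMS Journal on Computing* **26**(1), 150–159.
- Kunnumkal, S. and Topaloglu, H. (2008), 'Using stochastic approximation methods to compute optimal base-stock levels in inventory control problems', *Operations Research* **56**(3), 646–664.
- Kushner, H. J. and Clark, D. S. (1978), *Stochastic Approximation Methods for Constrained and Unconstrained Systems*, Springer.
- Levi, R., Pál, M., Roundy, R. O. and Shmoys, D. B. (2007), 'Approximation algorithms for stochastic inventory control models', *Mathematics of Operations Research* **32**(2), 284–302.
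- Levi, R., Roundy, R. O. and Shmoys, D. B. (2007), 'Provably near-optimal sampling-based policies for stochastic inventory control models', *Mathematics of Operations Research* **32**(4), 821–839.
- Qin, H., Simchi-Levi, D. and Zhu, R. (2026), 'Information limits of multistage inventory control: Learning, valuation, and censoring', arXiv:2609.37380.
- Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, Springer.
- Tukey, J. W. (1947), 'Non-parametric estimation II. Statistically equivalent blocks and tolerance regions: The continuous case', *Annals of Mathematical Statistics* **18**(4), 529–539.
- van Ryzin, G. and McGill, J. (2000), 'Revenue management without forecasting or optimization: An adaptive algorithm for determining airline seat protection levels', *Management Science* **46**(6), 760–775.
- Wald, A. (1943), 'An extension of Wilks' method for setting tolerance limits', *Annals of Mathematical Statistics* **14**(1), 45–55.
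- Wilks, S. S. (1941), 'Determination of sample sizes for setting tolerance limits', *Annals of Mathematical Statistics* **12**(1), 91–96.
- Xie, Y., Ma, W. and Xin, L. (2024), 'VC theory for inventory policies', arXiv:2404.11509, revised 2026.
- Zhang, X., Ye, Z. and Haskell, W. B. (2020), 'Asymptotic analysis for data-driven inventory policies', arXiv:2008.08275.

## 9 APPENDIX

We prove Proposition 10. Put $w=h+b$ and let $d_t=4^{-t}(4X_t+V_t)$. Here $X_t$ equals 0 with probability $p_t$ and 1 otherwise, $V_t$ is uniform on $[0,1]$, and all of these variables are independent. If $X_t=0$, then $D_t^u\le\frac83\,4^{-t}$ for every $u\ge t$. If $X_t=1$, then $D_t^u\ge4\cdot4^{-t}$. Let $z_t=3\cdot4^{-t}$, which lies strictly between these two bounds.

Run Algorithm 2 on $\mu$ with a common quota $q\in(0,w)$. The mass available at period $t$ among the items with $u\ge t$ is $w+(\tau-t)(w-q)$, and availability is independent of $X_t$. Hence $G_t$ equals $p_t[w+(\tau-t)(w-q)]$ in a neighborhood of $z_t$. Define

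$$\psi_t(q)=\frac{q}{w+(\tau-t)(w-q)},$$

which is strictly increasing. We have $l_t<z_t$ if $p_t>\psi_t(q)$, and $l_t>z_t$ if $p_t<\psi_t(q)$.

For $t\le\lceil\tau/2\rceil$, choose $p_t$ independently and uniformly from the two values $p_t^\pm=\psi_t((1\pm2\epsilon)b)$. Set $p_t=1/2$ for the other periods. An $\epsilon$-accurate vector has its $t$-th component below $z_t$ when $p_t=p_t^+$, and above $z_t$ when $p_t=p_t^-$. It therefore identifies all of the random choices.

For $q\in[(1-2\epsilon)b,(1+2\epsilon)b]$, we have $q\ge b/2$ and $w-q\ge h/2$. For $t\le\lceil\tau/2\rceil$, it follows that

$$\psi_t(q)\le\frac{4w}{\tau h},\qquad 1-\psi_t(q)\ge\frac h{2w},\qquad \frac{d}{dq}\log\psi_t(q)\le\frac2b+\frac2h.$$

Thus $p_t^+-p_t^-\le8\epsilon p_t^+w/h$. The Kullback–Leibler divergence of the law of $d_t$ under $p_t^-$ from its law under $p_t^+$ is at most

$$\frac{(p_t^+-p_t^-)^2}{p_t^+(1-p_t^+)}\le\Lambda,\qquad\text{where }\Lambda=512\Big(\frac wh\Big)^4\frac{\epsilon^2}{\tau}.$$

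The Bretagnolle–Huber inequality states that the two error probabilities of any test between laws with divergence $K$ sum to at least $\frac12e^{-K}$; see Tsybakov (2009, Chapter 2). The Bayes error for $p_t$ from $N$ observations is therefore at least $\frac14e^{-N\Lambda}$.

Both the prior and the likelihood factor over the periods. The largest probability of identifying all the choices is thus the product of the separate Bayes success probabilities. Since $\delta\le1/2$, we obtain

$$e^{-2\delta}\le1-\delta\le\Big(1-\tfrac14e^{-N\Lambda}\Big)^{\tau/2}\le\exp\Big(-\frac\tau8e^{-N\Lambda}\Big).$$

Rearranging gives $N\Lambda\ge\log(\tau/(16\delta))$, as required. □
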